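\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{a_{\min}}
\newcommand{\Dsep}{\Delta_{\min}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Ball}{\bar{\mathbb{B}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sep}{sep}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
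\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}

\title{Sharp Storage Capacity and Retrieval Guarantees\\ for Sinkhorn Based Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dense associative memory of Mustafi and Mukherjee, which stores weighted clouds of $M$ points in $\R^d$ in a Sinkhorn log-sum-exp energy and retrieves them by spherical Hellinger Kantorovich (SHK) gradient descent. They obtained $e^{\Theta(d)}$ disjoint basins, and proved local convergence assuming smoothness, a unique minimizer and a Polyak--{\L}ojasiewicz (PL) inequality. When $d$ is large compared with $\log M$, we raise the capacity to $e^{\Theta(Md)}$ at the same basin radius and margin, and we prove a matching upper bound. We then prove the three assumed properties under explicit conditions on the regularization and the temperature. The unmodified algorithm converges geometrically even if every atom of the query is displaced by almost half the distance between stored atoms and the weights are wrong. This gives $e^{\Theta(Md)}$ patterns that are provably retrieved. For uniform weights and small regularization, the transport step alone retrieves the pattern from almost every query in a Sinkhorn basin of any radius on which the margin holds.
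\end{abstract}

\section{Introduction}

An associative memory encodes patterns as local minima of an energy and recalls them by letting a corrupted query descend that energy \citep{hopfield}. Dense associative memories use sharper energies to store more patterns \citep{krotov}. With the log-sum-exp (LSE) energy, the number of stored vectors can be exponential in the dimension \citep{ramsauer}, and the best possible number is governed by spherical codes \citep{hu}. Recent work extends these models to Gaussian distributions \citep{tankala} and to Riemannian manifolds \citep{bala}.

\citet{mm} introduced such a memory for weighted point clouds. Given measures $X_1,\dots,X_N$, each with $M$ atoms in $\R^d$, they run spherical Hellinger Kantorovich (SHK) gradient descent on
\begin{equation}\label{eq:energy}
E(\xi)=-\frac1\beta\log\sum_{j=1}^N\exp\bigl(-\beta S_\eps(\xi,X_j)\bigr),
\end{equation}
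where $S_\eps$ is the Sinkhorn divergence. Their Theorem~1 shows that $\lfloor\sqrt{2p}\,e^{\gamma^2d/4}\rfloor$ random patterns have disjoint Sinkhorn basins with probability at least $1-p$. The patterns are told apart only by their means, so this number does not grow with $M$. Their Theorem~2 gives geometric convergence, but it assumes that $E$ is smooth, has a unique minimizer and satisfies a PL inequality in the basin. It also requires a basin radius below $s^2/(8M)$, where $s$ is the least distance between atoms of the pattern, while the radius in their Theorem~1 is of constant order. The two results therefore leave open how many patterns can actually be retrieved.

In this paper we answer that question for the same energy and the same algorithm.

\begin{itemize}
\item \textbf{Sharp capacity.} We multiply the capacity exponent by the effective number of atoms (Theorem~\ref{thm:cap}). In high dimension and for small $\eps$, the logarithm of the largest number of disjoint basins of radius $r$, in a domain of radius about $R$, is $\frac{Md}{2}(\log(R^2/r)+O(1))$ (Theorem~\ref{thm:upper}).
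\item \textbf{A proof of the regularity assumptions.} We establish smoothness, uniqueness and the PL inequality with explicit constants that do not depend on $d$ or $N$. We also improve the bound on the retrieval error from order $Ne^{-\beta\Delta}$ to order $(Ne^{-\beta\Delta})^2$, where $\Delta$ is the margin (Theorem~\ref{thm:land} and Corollary~\ref{cor:mm}).
\item \textbf{Retrieval from large basins.} SHK descent corrects a displacement of nearly $s/2$ in every atom at once, together with errors in the weights (Theorem~\ref{thm:ret}). This applies to all the patterns of Theorem~\ref{thm:cap} (Corollary~\ref{cor:end}). For uniform weights, almost every query in a Sinkhorn basin of constant radius is retrieved (Theorem~\ref{thm:unif}).
\end{itemize}

Several earlier results are close to ours. \citet{lavenant} compute the Hessian of $S_\eps$ on the diagonal, and \citet{mordant} study the resulting metric for finitely supported measures. We need uniform bounds away from the diagonal. \citet{chizat} proves local linear convergence of transport-reaction particle descent for other objectives, under a nondegeneracy assumption. \citet{carlier} prove that entropic transport is smooth under displacements and that the Wasserstein flow of $S_\eps$ is well posed. This flow converges to its target for nonsingular Gaussians \citep{hardion}, and it comes within $O(\eps d)$ of its target in $W_2^2$ when started from a density \citep{feng}. The case $N=1$ of Theorem~\ref{thm:unif} gives exact convergence for point clouds, in discrete time. Standard techniques are credited where we use them.

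\section{Setting and notations}\label{sec:setting}

Let $\Omega\subset\R^d$ be open, bounded and convex. Fix $M\ge2$, $0<\amin<1/M$ and $\Dsep>0$. We write $\Ball(x,R)$ for a closed Euclidean ball, $\sep(x)=\min_{m\ne n}\|x_m-x_n\|$, and $\osc\phi=\max_m\phi_m-\min_m\phi_m$. As in \citet{mm}, $\cP$ is the class of probability measures $\sum_{m=1}^Ma_m\delta_{x_m}$ on $\Omega$ with all $a_m>\amin$ and $\sep(x)>\Dsep$. The stored patterns $X_j=\sum_nb_{j,n}\delta_{y_{j,n}}$ belong to $\cP$.

A query is a pair $z=(a,x)$, where $a$ is any probability vector with positive entries and $x\in(\R^d)^M$. We identify it with $\sum_ma_m\delta_{x_m}$. Queries and iterates need not lie in $\cP$.

With $c(x,y)=\frac12\|x-y\|^2$, let
\begin{gather*}
\OT_\eps(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi\,\|\,\mu\otimes\nu),\\
S_\eps(\mu,\nu)=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu).
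\end{gather*}
Put $F_j=S_\eps(\cdot,X_j)$ and $w_j=e^{-\beta F_j}/\sum_le^{-\beta F_l}$. The Sinkhorn basins are $B_j(r)=\{\xi\in\cP:F_j(\xi)\le r\}$.

The optimal plan $P^j$ from $z$ to $X_j$ and the optimal plan $Q$ from $z$ to itself have the Gibbs form
\begin{equation}\label{eq:gibbs}
P^j_{mn}=p^j_mq^j_n\,e^{-c(x_m,y_{j,n})/\eps},\qquad Q_{ml}=u_mu_l\,e^{-c(x_m,x_l)/\eps},
\end{equation}
with positive vectors $p^j,q^j,u$. The barycentric maps and the first variations (defined up to additive constants) are
\[
T^j_m=\sum_n\frac{P^j_{mn}}{a_m}y_{j,n},\qquad T^0_m=\sum_l\frac{Q_{ml}}{a_m}x_l,\qquad \phi^j_m=\eps\log\frac{p^j_m}{u_m},\qquad \phi^E=\sum_{j=1}^Nw_j\phi^j .
\]

A tangent vector is a pair $\zeta=(\alpha,v)$ with $\sum_m\alpha_m=0$. Its SHK norm at $z$, with Hellinger scale $\lambda>0$, is given by
\[
\|\zeta\|_z^2=\|v\|_a^2+\lambda^2\chi_a(\alpha),\qquad \|v\|_a^2=\sum_ma_m\|v_m\|^2,\qquad \chi_a(\alpha)=\sum_m\frac{\alpha_m^2}{a_m}.
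\]
Let $\grad$ be the gradient in this metric, and let $\Ret_z(\zeta)=(a',x+v)$ with $a'_m\propto a_me^{\alpha_m/a_m}$. The retrieval algorithm of \citet{mm} is $z^{k+1}=\Ret_{z^k}(-\eta\grad E(z^k))$. One step reads
\begin{equation}\label{eq:step}
x_m^+=x_m+\eta\Bigl(\sum_{j=1}^Nw_jT^j_m-T^0_m\Bigr),\qquad a_m^+\propto a_m\exp\bigl(-\eta\phi^E_m/\lambda^2\bigr).
\end{equation}

\section{Theoretical Guarantees}

We begin with storage and then turn to retrieval. All proofs are in Appendix~\ref{app:proofs}. Our sampling mechanism, SphereAlgo (Appendix~\ref{app:samp}), draws the weights from an arbitrary law and scatters the atoms over a sphere, so that every atom carries information.

\begin{theorem}[Storage capacity exponential in $Md$]\label{thm:cap}
Suppose $\Ball(c_0,R)\subset\Omega$, $\Dsep\le R$ and $d\ge1+14\log M$. Let $K\in[1,M]$ be such that all weights drawn by SphereAlgo are at most $1/K$. Let $\gamma,p\in(0,1)$, assume $\eps\log M<(1-\gamma)R^2/16$, and set
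\begin{gather*}
J=K\Bigl(\frac{d-1}2\log\frac1{1-\gamma^2}-\log M\Bigr),\\
\dmin=\sqrt{2(1-\gamma)}\,R,\qquad r=\frac{\dmin^2}{32}-\eps\log M,\qquad \Delta=\frac{\dmin^2}4 .
\end{gather*}
Draw $N=\lfloor\sqrt p\,e^{J/2}\rfloor$ patterns. With probability at least $1-p$, the following hold for all $i\ne j$.
\begin{enumerate}
\item $W_2(X_i,X_j)\ge\dmin$.
\item Every query with $F_i(z)\le r$ satisfies $F_j(z)-F_i(z)\ge\Delta$. In particular $B_i(r)\cap B_j(r)=\emptyset$.
\end{enumerate}
Moreover, some family of $\lceil e^J/2\rceil$ possible outputs of SphereAlgo has both properties.
\end{theorem}

The formulas for $r$ and $\Delta$ are those of \citet[Theorem~1]{mm}, with $R$ in place of their smaller radius $R_0$. Since $\log\frac1{1-\gamma^2}>\gamma^2$, their exponent $\gamma^2d/4$ is multiplied by more than $K$ as $d\to\infty$. Uniform weights give $K=M$. The next result shows that this is the right order.

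\begin{theorem}[Upper bounds on the capacity]\label{thm:upper}
Suppose $\Omega\subset\Ball(c_0,R_1)$. For $r>0$, let $N^*(r)$ be the largest number of patterns in $\cP$ with pairwise disjoint basins $B_i(r)$.
\begin{enumerate}
\item If $2\eps\log M\le r$, then $\log N^*(r)\le Md\log(1+8R_1/\sqrt r)+M\log\bigl(e(2+32R_1^2/r)\bigr)$.
\item For all $M$ and $\eps$, we have $\log N^*(r)\le d\,\bigl\lceil(32R_1^2/r)^2e^{4R_1^2/\eps}\bigr\rceil\log(1+8R_1^2/r)$.
\item Suppose $\Ball(c_0,R)\subset\Omega\subset\Ball(c_0,2R)$, $\Dsep\le R$, $2\eps\log M\le r<R^2/24$ and $d\ge1+14\log(MR^2/r)$. Then, with an absolute implied constant,
\[
\log N^*(r)=\frac{Md}2\Bigl(\log\frac{R^2}r+O(1)\Bigr).
\]
\end{enumerate}
\end{theorem}

By part 2, a capacity of $e^{\Theta(Md)}$ at fixed $r/R_1^2$ forces $\log M\le4R_1^2/\eps+O(1)$. Thus the restriction on $\eps\log M$ in Theorem~\ref{thm:cap} cannot be dropped.

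For retrieval, fix an index $i$ and write $z_i=(b,y)$ for the parameters of $X_i$. Choose
\[
0<s\le\sep(y),\qquad 0<b_*\le\min_mb_m,\qquad 0<\sigma\le s/2 .
\]
Let $D$ be the diameter of a bounded convex set $\Omega^+$ that contains all stored atoms and the balls $\Ball(y_m,s)$. Define
\[
\Lambda=\frac{D^2}{\eps b_*},\qquad \theta=\frac1{64(\Lambda^3+\beta D^2)},\qquad L=8\max\Bigl\{\frac{D^2}\eps,\frac{\eps e^{D^2/\eps}}{\lambda^2}\Bigr\}.
\]

\begin{asu}[The regularization resolves the atoms]\label{as:eps}
$\eps\le D^2$ and $20\,\eps\log\Lambda\le\sigma^2$.
\end{asu}

We measure the influence of the other patterns by the \emph{interference}
\[
\vartheta(z)=\sum_{j\ne i}e^{-\beta(F_j(z)-F_i(z))},\qquad \vartheta_0=\vartheta(z_i).
\]
If $F_j(z)-F_i(z)\ge\Delta>0$ for all $j\neq i$, then $\vartheta(z)\le(N-1)e^{-\beta\Delta}$. Hence $\vartheta(z)\le\theta/2$ as soon as
\begin{equation}\label{eq:beta}
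\beta\Delta\ge\log\bigl(128N(\Lambda^3+\beta D^2)\bigr),
\end{equation}
which holds for all large $\beta$. Finally, let
\[
\cC=\bigl\{(a,x):\|x_m-y_m\|+\|x_n-y_n\|\le s-\sigma\ \text{for all }m\ne n\bigr\},\qquad \cW=\{z\in\cC:\vartheta(z)\le\theta\}.
\]

\begin{theorem}[Unique minimizer, PL inequality and fidelity]\label{thm:land}
Let Assumption~\ref{as:eps} hold and let $\vartheta_0\le\theta/2$.
\begin{enumerate}
\item $E$ has a unique minimizer $z^*$ on $\cW$, and $z^*$ is the only critical point of $E$ in $\cW$.
\item Every $z=(a,x)\in\cW$ with $\min_ma_m\ge\underline a>0$ satisfies
\[
\tfrac12\|\grad E(z)\|_z^2\ge\mu(\underline a)\bigl(E(z)-E(z^*)\bigr),\qquad \mu(\underline a)=\min\Bigl\{\frac18,\frac{\underline a\,\sigma^4}{50\lambda^2D^2}\Bigr\}.
\]
\item $S_\eps(z^*,X_i)\le32D^2\vartheta_0^2$.
\end{enumerate}
\end{theorem}

Under a margin $\Delta$, part 3 gives the error bound $32D^2(N-1)^2e^{-2\beta\Delta}$. When \eqref{eq:beta} holds, this is smaller than the bound $(N-1)e^{-\beta\Delta}/\beta$ of \citet[Theorem~3]{mm}, and it decays at twice the rate. Theorem~\ref{thm:land} also supplies the hypotheses of their convergence theorem.

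\begin{corollary}[The assumed regularity holds]\label{cor:mm}
Take $s=\sep(y)$, $\sigma=s/4$, $b_*=\amin$ and $\Omega^+\supset\Omega$. As in \citet[Theorem~2]{mm}, let
\begin{gather*}
0<\delta<\min\bigl\{\min_m\operatorname{dist}(y_m,\partial\Omega),\tfrac12(s-\Dsep)\bigr\},\qquad 0<\tau<\min_mb_m-\amin,\\
0<r<\min\{\amin\delta^2/2,\ \tau(s-\delta)^2/4\}-\eps\log M .
\end{gather*}
Suppose that $F_j-F_i\ge\Delta$ on $B_i(r)$ for all $j\ne i$, that Assumption~\ref{as:eps} and \eqref{eq:beta} hold, and that $\theta/\beta<r$. Then their Assumptions 2--4 hold. That is, on $B_i(r)$ the energy is smooth along retractions with constant $L/(2\amin)$, has the unique minimizer $z^*$, and satisfies the PL inequality with constant $\mu=\mu(\amin)$.

Moreover, let $\eta\le1/L$ be smaller than their retraction threshold $\eta_{\mathrm{ret},i}$. If $z^0\in\cP$ and $F_i(z^0)<r-\theta/\beta$, then all iterates lie in $B_i(r)$ and $E(z^k)-E(z^*)\le(1-\eta\mu)^k(E(z^0)-E(z^*))$.
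\end{corollary}

The restriction on $r$ in Corollary~\ref{cor:mm} forces $\eps\log M<\amin s^2/8$. This already implies Assumption~\ref{as:eps} once $M$ exceeds an absolute constant times $\log(D/s)$. The restriction also forces $\sum_m\|x_m-y_m\|^2<s^2/4$, so a typical atom may move by only $s/(2\sqrt M)$. We now treat the sets
\[
\cU(\rho,\kappa)=\bigl\{(a,x):\max_m\|x_m-y_m\|\le\rho,\ \KL(b\,\|\,a)\le\kappa\bigr\},
\]
where $\rho$ and $\kappa$ need not shrink with $M$.

\begin{theorem}[Invariance and geometric convergence on large basins]\label{thm:ret}
Let Assumption~\ref{as:eps} hold, and let
\[
0<\rho\le\frac s2-\sigma,\qquad \kappa\ge\Lambda^{-4},\qquad \lambda^2\kappa\le\frac{b_*\sigma^3}{100D},\qquad 0<\eta\le\min\Bigl\{1,\frac{\lambda^2}{D^2\Lambda^4}\Bigr\}.
\]
Suppose $\vartheta\le\theta/2$ on $\cU(\rho+\sigma/2,\kappa)$. Then for every $z^0\in\cU(\rho,\kappa)$ the following hold.
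\begin{enumerate}
\item All iterates lie in $\cU(\rho+\sigma/2,\kappa)$.
\item There is $k_0\le(1+2\lambda/\sigma)/\eta$ such that, for all $k\ge k_0$,
\[
\|a^k-b\|_1\le\Lambda^{-2},\qquad \max_m\|x^k_m-y_m\|\le\tfrac s2(1-\eta)^{k-k_0}+\eps/D .
\]
\item If also $\eta\le1/L$, then $z^k\to z^*$. With $\mu_0=\frac18\min\{1,D^2/\lambda^2\}$ and $k\ge k_0$,
\[
S_\eps(z^k,z^*)\le4D^2(1-\eta\mu_0)^{(k-k_0)/2}.
\]
\end{enumerate}
\end{theorem}

The radius $\rho$ cannot reach $\sep(y)/2$. At that radius two query atoms can coincide, and \eqref{eq:step} never separates them. The exponential dependence of $L$ on $1/\eps$ is also unavoidable, as we note after Lemma~\ref{lem:convex}. It is therefore useful that Assumption~\ref{as:eps} allows $\eps$ of order $s^2/\log M$ when $D/s$ is bounded and $b_*$ is of order $1/M$. We can now join storage and retrieval.

\begin{corollary}[All stored patterns are retrieved]\label{cor:end}
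Take a family of patterns as in Theorem~\ref{thm:cap} with property 1, and set
\[
\rho=\sigma=\frac{\dmin}8,\qquad s=R,\qquad b_*=\amin,\qquad \Omega^+=\Ball(c_0,2R),\qquad \kappa=\frac{(\rho/R)^4}{128}.
\]
Suppose that Assumption~\ref{as:eps} holds, that $\lambda^2\le\amin R^2$, and that \eqref{eq:beta} holds with $15\rho^2$ in place of $\Delta$. Then, for the step sizes stated there, the conclusions of Theorem~\ref{thm:ret} hold for every $i$. The limit satisfies $S_\eps(z^*,X_i)\le512R^2N^2e^{-30\beta\rho^2}$.
\end{corollary}

With uniform weights, Corollary~\ref{cor:end} gives at least $\frac12M^{-M}(R/(8\rho))^{M(d-1)}$ patterns that tolerate a displacement $\rho$ of every atom. By a volume comparison in $(\R^d)^M$, no retrieval rule can do this for more than $(1+R/\rho)^{Md}$ uniform patterns in $\Ball(c_0,R)$. Now fix $\gamma$ and take $\amin=1/(2M)$, $\lambda^2=\amin R^2$ and $\eps$ a small multiple of $R^2/\log M$. Then $M^{O(1)}\log(2/\delta)$ iterations give $S_\eps(z^k,z^*)\le\delta R^2$ for $\delta\in(0,1)$, whatever $d$ and $N$ are. The exponent of $M$ given by our constants is large.

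Our last result concerns uniform weights with the Hellinger step switched off, which is the variant used in the experiments of \citet{mm}. Here the query atoms need not start near distinct stored atoms, and the step size can be of order $1/\log M$.

\begin{theorem}[Almost every query is retrieved for uniform weights]\label{thm:unif}
Let $b$ be uniform and put $L_1=1+4\log M$. Let Assumption~\ref{as:eps} hold with $\sigma\le s/4$, and let $\eps\le s^3/(32DM^2L_1)$. Let $r>0$ be any radius such that $\vartheta(b,x)\le\theta/2$ whenever $F_i(b,x)\le r$. Keep $a=b$ fixed and iterate the first update in \eqref{eq:step} with $0<\eta<1/L_1$.

There is a configuration $x^\circ$ with $F_i(b,x^\circ)\le32D^2\vartheta_0^2$ such that, for Lebesgue almost every $x^0$ with $F_i(b,x^0)<r-\theta/\beta$, the iterates converge to a relabeling of $x^\circ$. From some iteration on, $E(b,x^k)-E(b,x^\circ)$ contracts by a factor of at most $1-\eta/4$ per step.
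\end{theorem}

Under \eqref{eq:beta}, the radius $r$ of Theorem~\ref{thm:cap} is admissible here. For $N=1$ every $r$ is admissible, so gradient descent on $S_\eps(\cdot,X_1)$ converges to $X_1$ from almost every uniform cloud of $M$ points.

\section{Conclusion}

In high dimension the Sinkhorn memory stores $e^{\Theta(Md)}$ point clouds, and no more, at a fixed basin radius. SHK gradient descent retrieves all of them under explicit conditions on $\eps,\beta,\lambda$ and $\eta$, with no assumption on the shape of the energy. We have not optimized the numerical constants. It remains open to determine the $O(1)$ term in Theorem~\ref{thm:upper}, to bound the time spent near saddle points in Theorem~\ref{thm:unif}, and to analyze retrieval when $\eps$ is too large to resolve the atoms.

\newpage
\appendix
\section*{Appendix}

\section{First and second variations of the Sinkhorn divergence}

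We first record some elementary bounds. A coupling of two measures with at most $M$ atoms has mutual information in $[0,\log M]$. Hence $\frac12W_2^2\le\OT_\eps\le\frac12W_2^2+\eps\log M$ for such measures, and
\begin{equation}\label{eq:W}
\bigl|S_\eps(\mu,\nu)-\tfrac12W_2^2(\mu,\nu)\bigr|\le\eps\log M .
\end{equation}
We have $S_\eps\ge0$ by \citet[Theorem~1]{feydy}. For queries supported in $\Omega^+$, the product coupling gives $0\le F_j\le D^2/2$. The energies of two such queries therefore differ by at most $D^2/2$. Directly from the definitions,
\begin{equation}\label{eq:soft}
0\le F_i-E=\beta^{-1}\log(1+\vartheta)\le\vartheta/\beta,\qquad \sum_{j\ne i}w_j=w_i\vartheta\le\vartheta .
\end{equation}
Below, $dF[\zeta]$ and $\nabla^2F[\zeta]$ are the first and second derivatives of $t\mapsto F(z+t\zeta)$ at $t=0$. The soft minimum is concave, so
\begin{equation}\label{eq:dE}
dE=\sum_jw_j\,dF_j,\qquad \nabla^2E[\zeta]\le\sum_jw_j\nabla^2F_j[\zeta].
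\end{equation}

\begin{lemma}[Derivatives in particle coordinates]\label{lem:der}
Each $F_j$ is real analytic in $z$. For $\zeta=(\alpha,v)$,
\begin{align}
dF_j[\zeta]&=\langle\phi^j,\alpha\rangle+\sum_ma_m(T^0_m-T^j_m)\cdot v_m,\label{eq:d1}\\
\nabla^2F_j[\zeta]&=\sum_{m,l}Q_{ml}\,v_m\cdot v_l+\cA_j-\tfrac12\cB,\label{eq:d2}
\end{align}
where
\begin{align*}
\cA_j&=\min_{\dot P\mathbf 1=\alpha,\ \dot P^\top\mathbf 1=0}\ \sum_{m,n}\Bigl(2\dot P_{mn}\,v_m\cdot(x_m-y_{j,n})+\eps\frac{\dot P_{mn}^2}{P^j_{mn}}\Bigr),\\
\cB&=\min_{\dot Q\mathbf 1=\dot Q^\top\mathbf 1=\alpha}\ \sum_{m,l}\Bigl(2\dot Q_{ml}\,(v_m-v_l)\cdot(x_m-x_l)+\eps\frac{\dot Q_{ml}^2}{Q_{ml}}\Bigr).
\end{align*}
In particular,
\begin{equation}\label{eq:up}
\nabla^2F_j[\zeta]\le\cA_j+\|v\|_a^2+\frac2\eps\sum_{m,l}Q_{ml}\|x_m-x_l\|^2\|v_m\|^2 .
\end{equation}
If $z$ is supported in $\Omega^+$, then $\osc\phi^j\le D^2$ and $\|T^0_m-T^j_m\|\le D$.
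\end{lemma}

\begin{proof}
Expand the relative entropies in the definition of $S_\eps$. The terms $\sum_ma_m\log a_m$ cancel, so up to a constant
\[
F_j(z)=\min_{P\in\Pi(a,b_j)}\sum_{m,n}P_{mn}\bigl(c(x_m,y_{j,n})+\eps\log P_{mn}\bigr)-\frac12\min_{Q\in\Pi(a,a)}\sum_{m,l}Q_{ml}\bigl(c(x_m,x_l)+\eps\log Q_{ml}\bigr).
\]
By continuity this also holds when atoms coincide. Write $P=ab_j^\top+Z$ and $Q=\operatorname{diag}(a)+Z'$, where $Z$ and $Z'$ have zero row and column sums. These expressions are affine in $(a,Z,Z')$. In each problem the optimal plan has positive entries and the Hessian in the free variable is positive definite. The analytic implicit function theorem shows that each minimum is analytic in $z$.

The first derivative of each minimum is the partial derivative of its objective at the optimizer. With \eqref{eq:gibbs}, this gives \eqref{eq:d1}. The second derivative is the Schur complement, that is, the minimum of the second derivative of the objective over all variations of $Z$ or $Z'$. It equals $\|v\|_a^2+\cA_j$ for the first problem and $\sum Q_{ml}\|v_m-v_l\|^2+\cB$ for the second. This gives \eqref{eq:d2}.

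For \eqref{eq:up}, note that $\sum Q_{ml}v_m\cdot v_l\le\|v\|_a^2$. Dropping the constraints in $\cB$ gives $-\cB\le\eps^{-1}\sum Q_{ml}\|x_m-x_l\|^2\|v_m-v_l\|^2$. Now use $\|v_m-v_l\|^2\le2\|v_m\|^2+2\|v_l\|^2$ and the symmetry of $Q$.

Finally, $P^j$ and $Q$ have the same row sums, so
\[
\phi^j_m=\eps\log\sum_lu_le^{-c(x_m,x_l)/\eps}-\eps\log\sum_nq^j_ne^{-c(x_m,y_{j,n})/\eps}.
\]
On $\Omega^+$ we have $0\le c\le D^2/2$, so each term has oscillation at most $D^2/2$. Both $T^0_m$ and $T^j_m$ lie in the convex set $\Omega^+$.
\end{proof}

\section{Consequences of Assumption~\ref{as:eps} and local notation}

We have $D\ge2s\ge4\sigma$ and $b_*\le1/M\le1/2$. Under Assumption~\ref{as:eps}, $\Lambda\ge2$, so $D^2\ge320\eps\log2$ and hence $\Lambda>400$. A second use of the assumption gives
\begin{equation}\label{eq:num}
\sigma^2\ge100\eps,\qquad b_*\Lambda=\frac{D^2}\eps\ge1600,\qquad M\le\Lambda,\qquad \frac\eps D\le\frac\sigma{400},\qquad \theta D^2\le\frac{\eps b_*}{64\Lambda^2}.
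\end{equation}
We use these inequalities freely. Define
\[
\omega(z)=\sum_{m\ne n}P^i_{mn},\qquad \cK=\{z\in\cC:\|a-b\|_1\le\Lambda^{-2}\},\qquad \|\zeta\|_*^2=\|v\|_b^2+D^2\chi_b(\alpha).
\]
The sets $\cC$ and $\cK$ are convex, and their elements are supported in $\Omega^+$. On $\cK$ we have $b_m/2\le a_m\le2b_m$. Since $P^i_{mm}\le\min\{a_m,b_m\}$, for every $\psi\in\R^M$ we have
\begin{equation}\label{eq:leak}
|a_m-b_m|\le\tfrac12\|a-b\|_1\le\omega,\qquad |\langle\psi,a-b\rangle|\le\tfrac12\|a-b\|_1\osc\psi\le\omega\osc\psi .
\end{equation}
The retrieval proofs rest on a dichotomy for the off-diagonal mass $\omega$. When it is large, the weights are pushed toward $b$ wherever the atoms are in $\cC$ (Lemma~\ref{lem:force}). When it is small, the energy satisfies a strong convexity inequality (Lemma~\ref{lem:convex}).

\section{Sampling algorithm}\label{app:samp}

\paragraph{SphereAlgo.} Fix any law on probability vectors in $\R^M$ with all entries in $(\amin,1/K]$. Generate each pattern independently as follows.
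\begin{enumerate}
\item \textbf{Weights.} Draw $b_i$ from this law.
\item \textbf{Atoms.} Draw $y_{i,1},\dots,y_{i,M}$ independently and uniformly from the sphere with center $c_0$ and radius $R$. Repeat this step until $\sep(y_i)>R$.
\item \textbf{Pattern.} Set $X_i=\sum_mb_{i,m}\delta_{y_{i,m}}$.
\end{enumerate}
Under the hypotheses of Theorem~\ref{thm:cap}, every output belongs to $\cP$.

\section{Proof of main theoretical results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cap}}

\begin{proof}
Take $c_0=0$. By Lemma~\ref{lem:sphere} with $\gamma=1/2$, two independent uniform atoms are within distance $R$ with probability at most $(3/4)^{(d-1)/2}\le M^{-2}$. Hence Step 2 of SphereAlgo accepts with probability at least $1/2$. Conditioning on acceptance at most doubles the probability of any event.

Fix a pattern $X'$ with atoms $y'_n$ on the sphere, and fix weights $b_m\le1/K$. Let $X=\sum_mb_m\delta_{y_m}$ with independent uniform $y_m$, and put $Z_m=\max_ny_m\cdot y_n'/R^2$. The mass at $y_m$ must travel at least to the nearest atom of $X'$, so
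\[
W_2^2(X,X')\ge2R^2\Bigl(1-\sum_mb_mZ_m\Bigr).
\]
Let $t$ be given by Lemma~\ref{lem:sphere}. Then $\E e^{t(Z_m-\gamma)}\le M(1-\gamma^2)^{(d-1)/2}=e^{-J/K}$. The $Z_m$ are independent and $Kb_m\le1$. By the Markov and Jensen inequalities,
\[
\mathbb P\bigl(W_2(X,X')<\dmin\bigr)\le\prod_m\E e^{tKb_m(Z_m-\gamma)}\le\prod_m\bigl(\E e^{t(Z_m-\gamma)}\bigr)^{Kb_m}\le e^{-J}.
\]
So an output of SphereAlgo is closer than $\dmin$ to $X'$ with probability at most $2e^{-J}$. By a union bound, property 1 fails with probability at most $N^2e^{-J}\le p$.

Likewise, given fewer than $e^J/2$ patterns, a new draw is at distance at least $\dmin$ from all of them with positive probability. Adding patterns one at a time, as in the Gilbert--Varshamov argument, gives $\lceil e^J/2\rceil$ patterns with property 1.

For property 2 we follow the margin argument of \citet{mm}, with $W_2$ in place of the distance between means. If $F_i(z)\le r$, then \eqref{eq:W} gives $W_2(z,X_i)\le\dmin/4$. Hence $W_2(z,X_j)\ge3\dmin/4$, and $F_j(z)\ge9\dmin^2/32-\eps\log M=r+\Delta$.
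\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $c_0=0$. Disjointness of the basins implies $S_\eps(X_i,X_j)>r$ for $i\ne j$. Recall that $\Ball(0,R_1)$ has a $\delta$-net with at most $(1+2R_1/\delta)^d$ points.

\emph{Part 1.} Let $n=M\lceil32R_1^2/r\rceil$. Round the weights of a pattern to a probability vector with entries in $\mathbb Z/n$. This can be done by moving mass at most $M/(2n)$, which changes the pattern by at most $2R_1\sqrt{M/(2n)}\le\sqrt r/4$ in $W_2$. Then round the atoms to a $(\sqrt r/4)$-net. Two patterns with the same rounding have $W_2\le\sqrt r$, and so $S_\eps\le r$ by \eqref{eq:W}. The roundings are therefore distinct. Their number is at most
\[
(1+8R_1/\sqrt r)^{Md}\binom{n+M}M\le(1+8R_1/\sqrt r)^{Md}\bigl(e(2+32R_1^2/r)\bigr)^M .
\]

\emph{Part 2.} The idea is that entropic transport has dimension-free sample complexity, as shown by \citet{rigollet}. We prove the form we need. Let $\cG$ be the class of functions $\psi(x)=\eps\log\int e^{x\cdot y/\eps}d\pi(y)$, where $\pi$ is a probability measure on $\Ball(0,R_1)$. They are $R_1$-Lipschitz. Put $\|\mu-\nu\|_\cG=\sup_{\psi\in\cG}|\int\psi\,d(\mu-\nu)|$. In the semi-dual formula
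\[
\OT_\eps(\mu,\nu)=\max_g\Bigl\{\int g\,d\nu+\int\Bigl(-\eps\log\int e^{(g(y)-c(x,y))/\eps}d\nu(y)\Bigr)d\mu(x)\Bigr\},
\]
the function integrated against $\mu$ is $\frac12\|x\|^2-\psi(x)$ plus a constant, with $\psi\in\cG$. Hence
\[
\OT_\eps(\mu,\nu)-\OT_\eps(\nu,\nu)\le\int\tfrac12\|x\|^2d(\mu-\nu)+\|\mu-\nu\|_\cG .
\]
Exchanging $\mu$ and $\nu$ and averaging gives $S_\eps(\mu,\nu)\le\|\mu-\nu\|_\cG$.

Let $\mu_n$ be the empirical measure of $n$ independent samples $Z_k$ from $\mu$. For a function class $\mathcal H$, let $\mathcal R(\mathcal H)=\E\sup_{h\in\mathcal H}|\frac1n\sum_k\epsilon_kh(Z_k)|$, with independent random signs $\epsilon_k$. Symmetrization gives $\E\|\mu_n-\mu\|_\cG\le2\mathcal R(\cG)$. The contraction principle \citep[Theorem~4.12]{ledoux} states that $\mathcal R(\varphi\circ\mathcal H)\le2\ell\,\mathcal R(\mathcal H)$ if $\varphi$ is $\ell$-Lipschitz and $\varphi(0)=0$.

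The class $\{x\mapsto x\cdot y:\|y\|\le R_1\}$ has $\mathcal R\le R_1^2/\sqrt n$. We obtain $\cG$ from it by applying $t\mapsto e^{t/\eps}-1$, taking mixtures, and applying $h\mapsto\eps\log(1+h)$. Mixtures do not increase $\mathcal R$. On the relevant ranges the two maps have Lipschitz constants $\eps^{-1}e^{R_1^2/\eps}$ and $\eps e^{R_1^2/\eps}$. Thus
\[
\E\|\mu_n-\mu\|_\cG\le\frac{8R_1^2e^{2R_1^2/\eps}}{\sqrt n}\le\frac r4\qquad\text{for }n=\bigl\lceil(32R_1^2/r)^2e^{4R_1^2/\eps}\bigr\rceil .
\]
For each pattern, choose a sample with error at most $r/4$ and round it to an $r/(4R_1)$-net. Two patterns with the same rounded sample would have $S_\eps\le r$. Hence $N^*(r)\le(1+8R_1^2/r)^{nd}$.

\emph{Part 3.} Apply the last statement of Theorem~\ref{thm:cap} with uniform weights, $K=M$ and $\gamma=1-24r/R^2$. The resulting radius is $3r/2-\eps\log M\ge r$, so
\[
\log N^*(r)\ge\frac{M(d-1)}2\log\frac{R^2}{48r}-M\log M-\log2 .
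\]
By the hypothesis on $d$, this bound and the bound of part 1 with $R_1=2R$ both equal $\frac{Md}2\log(R^2/r)+O(Md)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:land}}

\begin{proof}
\emph{Step 1: a critical point near $z_i$.} Let $\mathcal N=\{z:\|z-z_i\|_*\le9D\theta\}$. On $\mathcal N$ we have $\|a-b\|_1\le9\theta\le\Lambda^{-2}$ and $\|x_m-y_m\|\le9D\theta/\sqrt{b_*}\le\eps/D\le s/4$. Thus $\mathcal N\subset\cK$. By Lemma~\ref{lem:convex}(a), on $\mathcal N$,
\[
\vartheta\le\vartheta_0e^{36\beta D^2\theta}\le2\vartheta_0\le\theta,
\]
so $\mathcal N\subset\cW$. Since $z_i$ minimizes $F_i$, we have $dF_i(z_i)=0$. Hence $|dE(z_i)[\zeta]|\le2D\vartheta_0\|\zeta\|_*$. On the boundary of $\mathcal N$, Lemma~\ref{lem:convex}(c) gives
\[
E-E(z_i)\ge9D\theta\bigl(\tfrac98D\theta-2D\vartheta_0\bigr)>0 .
\]
The minimum of $E$ on $\mathcal N$ is therefore attained at an interior point $z^*$, and $dE(z^*)=0$.

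\emph{Step 2: fidelity.} Let $\zeta=z^*-z_i$. Add the inequalities of Lemma~\ref{lem:convex}(c) for the pairs $(z_i,z^*)$ and $(z^*,z_i)$. This gives $\frac14\|\zeta\|_*^2\le-dE(z_i)[\zeta]$, so $\|\zeta\|_*\le8D\vartheta_0$. At $z^*$ we have $dF_i=-\sum_{j\ne i}(w_j/w_i)\,dF_j$. Since $F_i$ is convex on $\cK$ and $F_i(z_i)=0$,
\[
F_i(z^*)\le dF_i(z^*)[\zeta]\le2D\,\vartheta(z^*)\|\zeta\|_*\le32D^2\vartheta_0^2 .
\]

\emph{Step 3: points $z\in\cW\cap\cK$.} Lemma~\ref{lem:convex}(c) gives
\begin{equation}\label{eq:growth}
E(z)-E(z^*)\ge\tfrac18\|z-z^*\|_*^2 .
\end{equation}
Now let $\zeta=z^*-z$. We have $\|\zeta\|_z^2\le2\max\{1,\lambda^2/D^2\}\|\zeta\|_*^2=\|\zeta\|_*^2/(4\mu_0)$, where $\mu_0=\frac18\min\{1,D^2/\lambda^2\}$. The same lemma gives
\begin{equation}\label{eq:PL0}
E(z)-E(z^*)\le\|\grad E(z)\|_z\|\zeta\|_z-\frac{\mu_0}2\|\zeta\|_z^2\le\frac1{2\mu_0}\|\grad E(z)\|_z^2 .
\end{equation}
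Since $\mu_0\ge\mu(\underline a)$, this is the PL inequality at $z$.

\emph{Step 4: points $z\in\cW\setminus\cK$.} Here $\omega\ge\Lambda^{-2}/2\geq\Lambda^{-3}$. Lemma~\ref{lem:force}(b) and \eqref{eq:leak} give $\osc\phi^E\ge\sigma^2/5$. Therefore
\[
\frac12\|\grad E(z)\|_z^2\ge\frac{\Var_a(\phi^E)}{2\lambda^2}\ge\frac{\underline a\,(\osc\phi^E)^2}{4\lambda^2}\ge\frac{\underline a\,\sigma^4}{100\lambda^2}.
\]
Thus $z$ is not critical. The PL inequality at $z$ follows from $E(z)-E(z^*)\le D^2/2$.

It remains to show that $E(z)>E(z^*)$. Put $a_t=b+t(a-b)$. For $t\in[\frac12,1]$ we have $\omega(a_t,x)\ge\frac t2\|a-b\|_1\ge\Lambda^{-3}$. By Lemma~\ref{lem:force}(b),
\[
\frac d{dt}F_i(a_t,x)=\frac1t\langle\phi^i(a_t,x),a_t-b\rangle\ge\frac{\sigma^2}8\|a-b\|_1 .
\]
As $F_i\ge0$, integration gives $F_i(z)\ge\sigma^2/(16\Lambda^2)$. If $N=1$, then $E(z)=F_i(z)>0$. If $N\ge2$, then $e^{-\beta D^2/2}\le\vartheta_0\le\theta$ forces $\beta D^2\ge1$, and \eqref{eq:soft} and \eqref{eq:num} give $E(z)\ge F_i(z)-\theta D^2>0$. In both cases $E(z)>0\ge E(z_i)\ge E(z^*)$. Together with \eqref{eq:growth} and \eqref{eq:PL0}, this proves part 1.
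\end{proof}

\subsection{Proof of Corollary~\ref{cor:mm}}

\begin{proof}
We use two facts from \citet[Lemmas 1 and 2]{mm}. First, every element of $B_i(r)$ has a labeling with $\|a-b\|_1\le\tau$ and $\max_m\|x_m-y_m\|\le\delta$, and every query satisfying these bounds lies in $\cP$. Second, a step of size less than $\eta_{\mathrm{ret},i}$ from such a query stays in $\cP$.

Let $z\in B_i(r)$ be so labeled. Since $\delta<s/2$, the atom of $X_i$ nearest to $x_m$ is $y_m$. By \eqref{eq:W},
\[
\amin\sum_m\|x_m-y_m\|^2\le W_2^2(z,X_i)\le2(r+\eps\log M)<\amin s^2/4 .
\]
Hence $\|x_m-y_m\|+\|x_n-y_n\|<s/\sqrt2<s-\sigma$ for $m\ne n$. With \eqref{eq:beta}, this gives $B_i(r)\subset\cW$ and $\vartheta_0\le\theta/2$.

The condition $r>0$ implies $\tau>\eps/D^2$ and $\delta>\sqrt\eps\ge\eps/D$. Hence the set $\mathcal N$ of Step 1 above lies in $\cP$. Also $F_i(z^*)\le8D^2\theta^2\le\theta/\beta<r$, so $z^*\in B_i(r)$. Uniqueness and the PL inequality now follow from Theorem~\ref{thm:land}. Smoothness follows from Lemma~\ref{lem:smooth}, because $a_m(t)/a_m\le1/\amin$.

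Finally, join consecutive iterates by their retraction curves. A curve that starts in $B_i(r)$ stays in $\cP$, and by \eqref{eq:descent} the energy on it is at most its starting value. Lemma~\ref{lem:trap} and induction keep the whole path in $B_i(r)$. The rate follows from \eqref{eq:descent} and the PL inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ret}}

\begin{proof}
Note that $z_i\in\cU(\rho+\sigma/2,\kappa)\subset\cW$ and $\vartheta_0\le\theta/2$, so Theorem~\ref{thm:land} applies. Put $h=\eta/\lambda^2$, $H(a)=\KL(b\,\|\,a)$ and $\kappa_0=\Lambda^{-4}/2$. Then $hD^2\le\Lambda^{-4}$. By Pinsker's inequality, $H(a)\le\kappa_0$ implies $\|a-b\|_1\le\Lambda^{-2}$. In the other direction, if $\|a-b\|_1\le b_*$, then $a_m\ge b_*/2$ and
\begin{equation}\label{eq:revP}
H(a)\le\sum_m\frac{(a_m-b_m)^2}{a_m}\le\frac{\|a-b\|_1^2}{b_*}.
\end{equation}

\emph{Step 1: one update of the weights.} Let $z\in\cW$. We use the usual mirror descent estimate \citep{beck}. By Hoeffding's lemma and $\osc\phi^E\le D^2$,
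\[
H(a^+)-H(a)=h\langle\phi^E,b\rangle+\log\sum_ma_me^{-h\phi^E_m}\le-h\langle\phi^E,a-b\rangle+\frac{h^2D^4}8 .
\]
Suppose $\omega\ge\Lambda^{-3}$. Then $hD^4\le\eps\Lambda^{-3}\le\sigma^2\omega/100$, and Lemma~\ref{lem:force}(b) gives
\begin{equation}\label{eq:KLdec}
H(a^+)\le H(a)-h\sigma^2\omega/6 .
\end{equation}
Suppose instead that $\omega<\Lambda^{-3}$. The curve $a_m(t)\propto a_me^{-t\phi^E_m}$ has $\ell^1$ speed at most $D^2$, so $\|a^+-a\|_1\le hD^2$. Thus $a$ and $a^+$ are both within $3\Lambda^{-3}$ of $b$ in $\ell^1$. By \eqref{eq:revP}, $H(a)$ and $H(a^+)$ are both at most $9\Lambda^{-6}/b_*\le\kappa_0$.

In summary, $H(a)>\kappa_0$ implies \eqref{eq:KLdec}, and $H(a)\le\kappa_0$ implies $H(a^+)\le\kappa_0$.

\emph{Step 2: one update of the atoms.} For $z\in\cW$, write \eqref{eq:step} as $x_m^+-y_m=(1-\eta)(x_m-y_m)+\eta e_m$, where
\[
e_m=(x_m-T^0_m)+(T^i_m-y_m)+\sum_{j\ne i}w_j(T^j_m-T^i_m).
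\]
The last sum has norm at most $\theta D$. If $\omega\ge b_*/2$, the first two terms together have norm at most $2D\le4D\omega/b_*$. Otherwise $a_m\ge b_*/2$ by \eqref{eq:leak}. Then $\|T^i_m-y_m\|\le2D\omega/b_*$, and $\|x_m-T^0_m\|\le2D\Lambda^{-9}/b_*$ by Lemma~\ref{lem:force}(a). In both cases
\begin{equation}\label{eq:err}
\|e_m\|\le\frac{4D}{b_*}\omega+\frac\eps{2D}.
\end{equation}
If also $z\in\cK$, then Lemma~\ref{lem:force}(c) gives $\|e_m\|\le\eps/D$.

\emph{Step 3: invariance.} Let $k_0\le\infty$ be the first index with $H(a^{k_0})\le\kappa_0$. Suppose $z^0,\dots,z^{k-1}\in\cW$. By Step 1, $H(a^k)\le\kappa$, and $z^l\in\cK$ for $k_0\le l<k$. Summing \eqref{eq:KLdec} bounds the total drift caused by wrong weights:
\[
\frac{4D}{b_*}\sum_{l<\min\{k,k_0\}}\eta\,\omega(z^l)\le\frac{24D\lambda^2\kappa}{b_*\sigma^2}\le\frac\sigma4 .
\]
Iterating the recursion of Step 2 and using \eqref{eq:err}, we obtain
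\begin{equation}\label{eq:pos}
\|x^k_m-y_m\|\le(1-\eta)^{\max\{k-k_0,0\}}\Bigl(\rho+\frac\sigma4\Bigr)+\frac\eps D\le\rho+\frac\sigma2 .
\end{equation}
Thus $z^k\in\cU(\rho+\sigma/2,\kappa)\subset\cW$, and part 1 follows by induction.

\emph{Step 4: the bound on $k_0$.} By \eqref{eq:leak} and \eqref{eq:revP}, $2\omega\ge\min\{b_*,\sqrt{b_*H}\}$. The function $\Psi(H)=H/b_*+2\sqrt{H/b_*}$ is increasing and concave, and $\omega\Psi'(H)\ge1/2$. By \eqref{eq:KLdec}, each of the first $k_0$ steps lowers $\Psi(H)$ by at least $h\sigma^2/12$. Since $\lambda^2\kappa/b_*\le\sigma^2/400$,
\[
\eta k_0\le\frac{12\lambda^2\Psi(\kappa)}{\sigma^2}\le\frac{12}{400}+\frac{24\lambda}{20\sigma}\le1+\frac{2\lambda}\sigma .
\]
With Step 1 and \eqref{eq:pos}, this proves part 2.

\emph{Step 5: convergence.} For $k\ge k_0$ we have $z^k\in\cW\cap\cK$, and the retraction curve from $z^k$ to $z^{k+1}$ is supported in $\Omega^+$. By \eqref{eq:descent} and \eqref{eq:PL0},
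\[
E(z^k)-E(z^*)\le\tfrac12D^2(1-\eta\mu_0)^{k-k_0}.
\]
By \eqref{eq:growth}, $\|z^k-z^*\|_*\le2D(1-\eta\mu_0)^{(k-k_0)/2}$. Part 3 follows from Lemma~\ref{lem:convex}(a) with $\nu=z^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:end}}

\begin{proof}
Here $D=4R$ and $\rho<R/4$. Hence $\rho\le s/2-\sigma$ and $\lambda^2\kappa\le\amin\rho^3/(512R)\le b_*\sigma^3/(100D)$. By \eqref{eq:num}, $\Lambda\ge1600R^2/\rho^2$, so $\kappa\ge\Lambda^{-4}$.

Let $z\in\cU(3\rho/2,\kappa)$. Move each $x_m$ to $y_m$ and then correct the weights. By Pinsker's inequality, the correction moves mass at most $\sqrt{\kappa/2}$, over distances at most $2R$. Thus
\[
W_2(z,X_i)\le\tfrac32\rho+2R(\kappa/2)^{1/4}=2\rho,
\]
and $W_2(z,X_j)\ge6\rho$ for $j\ne i$. By \eqref{eq:W}, $F_j(z)-F_i(z)\ge16\rho^2-2\eps\log M\ge15\rho^2$. So $\vartheta(z)\le Ne^{-15\beta\rho^2}\le\theta/2$, and Theorems~\ref{thm:land} and~\ref{thm:ret} apply.
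\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

\begin{proof}
Throughout, $a=b$, and all derivatives are taken in $x$ only. The iteration is gradient descent for the Euclidean norm $\|\cdot\|_b$. Steps 1--3 of the proof of Theorem~\ref{thm:land} apply on the slice $a=b$, where $\|\cdot\|_*=\|\cdot\|_z=\|\cdot\|_b$. They give a point $x^\circ$ with $F_i(b,x^\circ)\le32D^2\vartheta_0^2$ such that
\begin{equation}\label{eq:slice}
\tfrac18\|x-x^\circ\|_b^2\le E(b,x)-E(b,x^\circ)\le2\|\grad E(b,x)\|_b^2\qquad\text{for }(b,x)\in\cW .
\end{equation}

\emph{Step 1: a global upper bound on the Hessian.} Since $u_m^2=Q_{mm}\le1/M$, we have $MQ_{ml}\le e^{-c(x_m,x_l)/\eps}$. Each row of $MQ$ is a probability vector, so
\begin{equation}\label{eq:self}
\sum_lMQ_{ml}\|x_m-x_l\|^2\le2\eps\sum_lMQ_{ml}\log\frac1{MQ_{ml}}\le2\eps\log M .
\end{equation}
By \eqref{eq:up}, $\nabla^2F_j[v]\le\cA_j+L_1\|v\|_b^2$. The choice $\dot P=0$ shows that $\cA_j\le0$. Hence the Hessians of all $F_j$ and of $E$ are at most $L_1$ on all of $(\R^d)^M$.

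\emph{Step 2: convergence to a second-order critical point.} By Step 1, a gradient step of size $t\le\eta$ lowers $E$ by at least $\frac t2\|\grad E\|_b^2$. By Lemma~\ref{lem:trap}, the iterates stay in $\{F_i\le r\}$, which is compact by \eqref{eq:W}. For a real analytic function, a bounded gradient descent sequence with this decrease property converges \citep[Theorem~3.2]{absil}. Its limit $\bar x$ is a critical point.

The iteration map has Jacobian $I-\eta\nabla^2E$, which is positive definite everywhere. For a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep[Theorem~2]{lee}. So for almost every $x^0$, the Hessian of $E$ at $\bar x$ is positive semidefinite. By \eqref{eq:soft}, \eqref{eq:dE} and Step 1, we then have at $\bar x$
\begin{equation}\label{eq:second}
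\cA_i\ge-(1+\vartheta)L_1\|v\|_b^2\ge-2L_1\|v\|_b^2\qquad\text{for every }v .
\end{equation}

\emph{Step 3: the plan at $\bar x$ is close to a permutation.} By the theorems of Birkhoff and Carath\'eodory, $MP^i=\sum_kt_k\Pi_k$ is a convex combination of at most $M^2$ distinct permutation matrices, with $t_1\ge t_2\ge\dots>0$. There are at least two terms, because $P^i$ has positive entries. Relabel the query so that $\Pi_1=I$. Let $\pi$ be the permutation represented by $\Pi_2$, and suppose that it moves $\ell$ indices. Choose
\[
v_m=y_m-y_{\pi(m)},\qquad \dot P=\frac hM(I-\Pi_2),\qquad h=\frac{t_2s^2}{2\eps}.
\]
Then $\dot P$ has zero row and column sums, and $\|v\|_b^2\ge\ell s^2/M>0$. The linear term in the definition of $\cA_i$ equals $-2h\|v\|_b^2$. The matrix $\dot P$ has $2\ell$ nonzero entries, and $P^i\ge t_2/M$ at each of them. The quadratic term is therefore at most $2\eps h^2\ell/(Mt_2)\le h\|v\|_b^2$.

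Hence $\cA_i\le-h\|v\|_b^2$, and \eqref{eq:second} gives $t_2\le4\eps L_1/s^2$. It follows that
\[
\|T^i_m-y_m\|\le D(1-t_1)\le DM^2t_2\le s/8 .
\]

\emph{Step 4: identification of the limit.} Since $\bar x$ is critical, $T^0_m=\sum_jw_jT^j_m$, so $\|T^0_m-T^i_m\|\le\theta D\le s/12$. By \eqref{eq:self} and Assumption~\ref{as:eps}, $\|\bar x_m-T^0_m\|\le\sqrt{2\eps\log M}\le\sigma/\sqrt{10}\le s/12$. Thus
\[
\|\bar x_m-y_m\|\le7s/24<(s-\sigma)/2 .
\]
So $(b,\bar x)$ and all sufficiently late iterates lie in $\cW$. By \eqref{eq:slice}, $\bar x=x^\circ$. The decrease property of Step 2 and \eqref{eq:slice} give the factor $1-\eta/4$.
\end{proof}

\section{Auxiliary results}

The first lemma is a Chernoff form of the classical bound on spherical caps.

\begin{lemma}[Exponential moments on the sphere]\label{lem:sphere}
Let $U$ be one coordinate of a uniform point on the unit sphere in $\R^d$, with $d\ge2$. For every $\gamma\in(0,1)$ there is $t>0$ with $\E e^{t(U-\gamma)}\le(1-\gamma^2)^{(d-1)/2}$.
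\end{lemma}

\begin{proof}
The density of $U$ is proportional to $(1-u^2)^{(d-3)/2}$. Let $\E_t$ denote expectation after tilting by $e^{tU}$. Integrating the derivative of $e^{tu}(1-u^2)^{(d-1)/2}$ over $[-1,1]$ gives $t\,\E_t(1-U^2)=(d-1)\E_tU$.

The mean $g=\E_tU$ increases from $0$ to $1$ as $t$ runs over $[0,\infty)$, with positive derivative. By the identity above and Jensen's inequality, the inverse function satisfies $t(g)\ge(d-1)g/(1-g^2)$. The function $I(g)=g\,t(g)-\log\E e^{t(g)U}$ has $I(0)=0$ and $I'(g)=t(g)$. Hence $I(\gamma)\ge-\frac{d-1}2\log(1-\gamma^2)$, and we take $t=t(\gamma)$.
\end{proof}

\begin{lemma}[Restoring force on the weights]\label{lem:force}
Let Assumption~\ref{as:eps} hold and let $z\in\cC$.
\begin{enumerate}
\item[(a)] $0\le a_m-Q_{mm}\le\Lambda^{-9}$ for every $m$.
\item[(b)] If $\omega\ge\Lambda^{-3}$, then $\langle\phi^i,a-b\rangle\ge\sigma^2\omega/4$. If also $z\in\cW$, then $\langle\phi^E,a-b\rangle\ge\sigma^2\omega/5$.
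\item[(c)] If $z\in\cK$, then $\omega\le1/(100\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\ne n$, the definition of $\cC$ gives $\|x_m-x_n\|\ge\sigma$ and $\|x_m-y_n\|\ge\sigma+\|x_n-y_n\|$. Also $u_m^2=Q_{mm}\le a_m$.

(a) We have $a_m-Q_{mm}=\sum_{l\ne m}Q_{ml}\le Me^{-\sigma^2/(2\eps)}\le\Lambda^{-9}$.

(b) Write $P=P^i$, and let $m\neq n$. Since $c(x_m,y_n)-c(x_n,y_n)\ge\sigma^2/2$, \eqref{eq:gibbs} gives $P_{mn}/P_{nn}\le(p^i_m/p^i_n)e^{-\sigma^2/(2\eps)}$. Put $\bar u=\sum_lu_l$. Then $\bar u\le\sqrt M$ and $P_{nn}\le a_n\le u_n\bar u$. Therefore
\[
\phi^i_m-\phi^i_n\ge\frac{\sigma^2}2+\eps\log\frac{P_{mn}u_n}{P_{nn}u_m}\ge\frac{\sigma^2}2+\eps\log\frac{P_{mn}}{\bar uu_m}.
\]
Multiply by $P_{mn}$ and sum over all pairs $m\ne n$. The sum of $\bar uu_m$ over these pairs is at most $M^2$, so the log-sum inequality gives
\[
\langle\phi^i,a-b\rangle=\sum_{m\ne n}P_{mn}(\phi^i_m-\phi^i_n)\ge\omega\Bigl(\frac{\sigma^2}2-\eps\log\frac{M^2}\omega\Bigr).
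\]
If $\omega\ge\Lambda^{-3}$, then $\eps\log(M^2/\omega)\le5\eps\log\Lambda\le\sigma^2/4$. This proves the first claim. On $\cW$ we have $\osc(\phi^E-\phi^i)\le2\theta D^2\le\sigma^2/20$, and the second claim follows from \eqref{eq:leak}.

(c) If $\omega<\Lambda^{-3}$, there is nothing to prove. Otherwise (b) and \eqref{eq:leak} give $\sigma^2\omega/4\le D^2\Lambda^{-2}/2$. Hence $\omega\le2\eps b_*/(\sigma^2\Lambda)\le1/(100\Lambda)$.
\end{proof}

\begin{lemma}[Strong convexity near the stored weights]\label{lem:convex}
Let Assumption~\ref{as:eps} hold.
\begin{enumerate}
\item[(a)] If $\nu$ has $M$ atoms in $\Omega^+$, then $S_\eps(\cdot,\nu)$ has derivative of norm at most $2D$ on $\cK$ with respect to $\|\cdot\|_*$. In particular it is $2D$-Lipschitz there.
\item[(b)] On $\cK$ we have $\nabla^2F_i[\zeta]\ge\frac12\|\zeta\|_*^2$, and $\nabla^2F_j[\zeta]\ge-\Lambda\|\zeta\|_*^2$ for all $j$.
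\item[(c)] For all $z,z'\in\cK\cap\cW$, we have $E(z')\ge E(z)+dE(z)[z'-z]+\frac18\|z'-z\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:der} applies with $\nu$ in place of $X_j$. It bounds the derivative in the direction $\zeta$ by
\[
\tfrac12D^2\|\alpha\|_1+D\|v\|_a\le\tfrac12D^2\sqrt{\chi_b(\alpha)}+\sqrt2D\|v\|_b\le2D\|\zeta\|_* .
\]

(b) On $\cK$, Lemma~\ref{lem:force}(a) gives $Q_{mm}\ge2Q_{mm}-a_m\ge\frac34b_m$. We have $\sum Q_{ml}v_m\cdot v_l\ge\sum_m(2Q_{mm}-a_m)\|v_m\|^2$. The choice $\dot Q=\operatorname{diag}(\alpha)$ gives $\frac12\cB\le\eps\chi_b(\alpha)$. By \eqref{eq:d2},
\begin{equation}\label{eq:low}
\nabla^2F_j[\zeta]\ge\cA_j+\tfrac34\|v\|_b^2-\eps\chi_b(\alpha).
\end{equation}
Dropping the constraints in $\cA_j$ gives $\cA_j\ge-(D^2/\eps)\|v\|_a^2\ge-\Lambda\|v\|_b^2$. This proves the bound for general $j$.

For $j=i$, let $\dot P$ be the minimizer in $\cA_i$. Put $t=\sum_{m\ne n}|\dot P_{mn}|$ and $A=Dt/\sqrt{b_*}$. The columns of $\dot P$ sum to zero, so $\|\alpha\|_1\le\sum_{m,n}|\dot P_{mn}|\le2t$. In particular $D^2\chi_b(\alpha)\le4A^2$. Since $\|v_m\|\le\|v\|_b/\sqrt{b_*}$, the linear term of $\cA_i$ is at least
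\[
-4A\|v\|_b\ge-\tfrac14\|v\|_b^2-16A^2 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:force}(c), the quadratic term is at least $\eps t^2/\omega\ge100A^2$. Therefore
\[
\nabla^2F_i[\zeta]\ge\tfrac12\|v\|_b^2+(21D^2-\eps)\chi_b(\alpha)\ge\tfrac12\|\zeta\|_*^2 .
\]

(c) Put $\zeta=z'-z$ and $g_j=F_j(z')-F_j(z)$. By (a), $|g_j|\le2D\|\zeta\|_*$. The set $\cW$ need not be convex, so we interpolate the values of the $F_j$. For $t\in[0,1]$ let
\[
G(t)=-\beta^{-1}\log\sum_je^{-\beta(F_j(z)+tg_j)},
\]
and let $w(t)$ be the corresponding Gibbs weights. The interference $\sum_{j\ne i}w_j(t)/w_i(t)$ is convex in $t$ and is at most $\theta$ at both endpoints. It is therefore at most $\theta$ on $[0,1]$, and
\[
G''(t)=-\beta\Var_{w(t)}(g)\ge-\beta\sum_{j\ne i}w_j(t)(g_j-g_i)^2\ge-16\beta\theta D^2\|\zeta\|_*^2 .
\]
Thus $E(z')-E(z)\ge\sum_jw_j(z)g_j-8\beta\theta D^2\|\zeta\|_*^2$. Applying (b) on the segment $[z,z']\subset\cK$ gives
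\[
\sum_jw_j(z)g_j\ge dE(z)[\zeta]+\Bigl(\frac{1-\theta}4-\frac{\theta\Lambda}2\Bigr)\|\zeta\|_*^2 .
\]
The claim follows because $\theta(\frac14+\frac\Lambda2+8\beta D^2)\le\frac18$.
\end{proof}

At $z=z_i$ we have $P^i=Q$, and so $\omega\le Me^{-s^2/(2\eps)}$. For $v=0$, the proof of (b) gives $\cA_i\ge\eps\|\alpha\|_1^2/(4\omega)\ge\eps b_*\chi_b(\alpha)/(4\omega)$. By \eqref{eq:low}, every SHK smoothness constant of $F_i$ near $z_i$ is at least $\eps\lambda^{-2}\bigl(b_*e^{s^2/(2\eps)}/(4M)-1\bigr)$. Hence $L$ must be exponential in $1/\eps$, even when $N=1$.

\begin{lemma}[Smoothness along retractions]\label{lem:smooth}
Let $z(t)=(a(t),x(t))=\Ret_z(t\zeta)$. Whenever $z(t)$ is supported in $\Omega^+$,
\[
\frac{d^2}{dt^2}E(z(t))\le\frac L2\,\max_m\frac{a_m(t)}{a_m}\,\|\zeta\|_z^2 .
\]
In particular, let $0<\eta\le1/L$ and $z^+=\Ret_z(-\eta\grad E(z))$. If $z$ and $z^+$ are supported in $\Omega^+$, then
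\begin{equation}\label{eq:descent}
E(z^+)\le E(z)-\frac\eta2\|\grad E(z)\|_z^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a query supported in $\Omega^+$, \eqref{eq:gibbs} gives $P^j_{mn}P^j_{m'n'}\ge e^{-D^2/\eps}P^j_{mn'}P^j_{m'n}$. Summing over $m'$ and $n'$ gives $P^j_{mn}\ge e^{-D^2/\eps}a_mb_{j,n}$. The choice $\dot P=\alpha b_j^\top$ then shows that
\[
\cA_j\le2D\|v\|_a\sqrt{\chi_a(\alpha)}+\eps e^{D^2/\eps}\chi_a(\alpha)\le\frac{D^2}\eps\|v\|_a^2+2\eps e^{D^2/\eps}\chi_a(\alpha).
\]
We use this lemma only under Assumption~\ref{as:eps}, of which we need just $\eps\le D^2$. With \eqref{eq:dE} and \eqref{eq:up}, we obtain
\[
\nabla^2E[\zeta]\le\frac{4D^2}\eps\|v\|_a^2+2\eps e^{D^2/\eps}\chi_a(\alpha).
\]

Now let $\varrho_m=\alpha_m/a_m$, and let $\bar\varrho(t)$ and $V(t)$ be the mean and variance of $\varrho$ under $a(t)$. Then
\[
\dot a_m=a_m(t)(\varrho_m-\bar\varrho),\qquad \ddot a_m=a_m(t)\bigl((\varrho_m-\bar\varrho)^2-V\bigr).
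\]
Thus $\chi_{a(t)}(\dot a)=V$ and $\langle\phi^E,\ddot a\rangle\le D^2V\le\eps e^{D^2/\eps}V$. It follows that
\[
\frac{d^2}{dt^2}E(z(t))=\nabla^2E[(\dot a,v)]+\langle\phi^E,\ddot a\rangle\le\frac L2\bigl(\|v\|_{a(t)}^2+\lambda^2V\bigr).
\]
The first claim follows from $V\le\sum_ma_m(t)\varrho_m^2$. For $\zeta=-\grad E(z)$ and $t\le\eta$, we have $a_m(t)/a_m\le e^{\eta D^2/\lambda^2}\le e^{1/8}<2$. Taylor's formula gives \eqref{eq:descent}.
\end{proof}

\begin{lemma}[Trapping in a Sinkhorn basin]\label{lem:trap}
Consider a continuous path of queries that starts at $z^0$, where $F_i(z^0)<r-\theta/\beta$. Suppose that $E\le E(z^0)$ along the path, and that $\vartheta\le\theta$ at each of its points with $F_i\le r$. Then $F_i<r$ along the whole path.
\end{lemma}

\begin{proof}
Otherwise $F_i=r$ at some point of the path. At that point, \eqref{eq:soft} gives
\[
r\le E+\theta/\beta\le E(z^0)+\theta/\beta\le F_i(z^0)+\theta/\beta<r,
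\]
which is a contradiction.
\end{proof}

\end{document}
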